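# Exact ON–OFF Planning of Clocked Thermostatic Loads in Periodic Weather: Explicit Strategies for Segmented Prices at Almost Every Comfort Level, and Hardness for Monotone Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the planning of a population of thermostatic loads with hard comfort limits and an exact energy budget, without relaxing the ON–OFF controls. Switching follows a clock, and the ambient temperature is periodic. The price has at most $M$ segments of arbitrary lengths, on each of which it is constant or has the ambient period. For a fixed population and fixed $M$, we prove that at every comfort level outside a closed set of Hausdorff dimension zero, one finite list of strategies contains an exactly optimal schedule for every horizon, every such price and every feasible budget. The optimum is then found in a number of arithmetic operations independent of the horizon. This follows from a theorem on all finite-input systems with exponentially fading memory: outside such a set of constraint levels, the achievable input counts are exactly those of a finite automaton. For general monotone prices such a list need not exist. When the thermal parameters are part of the input, planning one load against an increasing price is NP-complete.

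## I. Introduction

An air conditioner stores cold in the building it serves. An entity that manages many such thermostatically controlled loads can therefore move its purchases to cheap hours while keeping every home comfortable. Fontes, Halder, Becerril and Kumar [1], following [2], pose this as an optimal control problem with comfort limits and an energy budget. They analyze its convex relaxation, and ask whether the ON–OFF optimum can be recovered from the relaxed one. The direct alternative is a mixed-integer program with one decision per load and switching period. For two homes, [2] reports more than a day of solver time.

This paper concerns the mixed-integer problem itself. Without thermal leakage, a single load can be scheduled greedily [3]. With leakage, the temperature depends on the whole switching history. Existing work gives necessary conditions on aggregate consumption [4], inner approximations of the relaxed problem [5], and finite abstractions that give up a safety margin [6], [7]. These do not identify the exact optimum.

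We show that the margin can almost always be given up at no cost. For clocked loads in periodic weather, and outside a closed set of comfort levels of dimension zero, a single finite abstraction reproduces exactly the achievable consumption totals on all horizons. This gives explicit optimal strategies for prices with a bounded number of constant or periodic segments. Monotone prices behave differently. For them the question of [1] has a negative answer in the clocked model: unless P = NP, no polynomial-time procedure recovers the discrete optimum, even for one load.

The closest results we know come from dynamical systems. Laurent and Nogueira [8] show that contracted rotations have rational rotation number outside a parameter set of dimension zero. Boyland, de Carvalho and Hall [9] show that the digit frequencies of $\beta$-expansions form a locally constant rational polytope for almost every $\beta$. Both use the explicit combinatorics of one family of interval maps. For a fixed subshift of finite type, periodic orbits optimize generic [10] and prevalent [11] Lipschitz costs. All of these concern long-run averages, which do not determine a finite-horizon optimum under an exact budget. Our theorem concerns the integer counts themselves, in any state dimension and for all costs on these counts at once.

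Section II states the problem. Section III characterizes the achievable counts, and Section IV derives the strategies. Section V treats monotone prices, and Section VI concludes. The longer proofs are in the Appendix.

## II. Optimal Planning Problem

Time is divided into slots $t=0,\dots,T-1$, each one switching period $T_{\rm sw}$ long. The controls and the ambient temperature $\hat x_t$ are constant within a slot, and $\hat x_t$ has period $\tau$. With $a_i=e^{-\alpha_iT_{\rm sw}}\in(0,1)$, the thermal model of [1] becomes
$$x_{i,t+1}=a_ix_{i,t}+(1-a_i)\Big(\hat x_t-\frac{\beta_i}{\alpha_i}u_{i,t}\Big),\qquad i=1,\dots,N, \tag{1}$$
with given initial temperatures. A *comfort level* $\theta\in\mathbb R$ widens or narrows the nominal bands $[L_i,U_i]$. Problem **(P)** is
$$\begin{aligned}
&\text{minimize}&&\textstyle\sum_t\pi_t\sum_iu_{i,t}\\
&\text{subject to}&&(1),\quad u_{i,t}\in\{0,1\},\quad \textstyle\sum_{t}\sum_i u_{i,t}=E,\\
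&&&L_i-\theta\le x_{i,t}\le U_i+\theta\quad(0\le t\le T).
\end{aligned}$$
Temperatures are monotone within a slot, so the limits then hold at all times. Minimum ON and OFF times, and a limit on the number of loads that are ON together, may be added.

A price is *$M$-segmented* if the horizon splits into consecutive segments of lengths $T_1,\dots,T_M\ge0$, on each of which the price is $\tau$-periodic. This includes every step function with at most $M$ steps, whatever their heights and positions.

We encode a schedule as a word over a finite alphabet $A$ with $D\ge2$ letters. A letter records $t \bmod\tau$, the segment index, the ON–OFF vector and any lockout timers. A word is *legal* if its first letter and each pair of consecutive letters are allowed. These rules advance the clock and the timers, and they let the segment index increase at any time.

For any word $w$, let $G(w)=\max_i\max\{L_i-x_i,\ x_i-U_i\}$, evaluated after applying $w$ to the initial state. Let $\mathcal L(\theta)$ be the set of legal words all of whose prefixes have $G\le\theta$. Let $z(w)\in\mathbb N^D$ count the occurrences of each letter in $w$, and put
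$$Z(\theta)=\{z(w):w\in\mathcal L(\theta)\}.$$
The cost is linear in $z$. The segment lengths and the energy are given by an integer linear map $\Psi$. Thus **(P)** minimizes a linear function over
$$\{z\in Z(\theta):\ \Psi z=(T_1,\dots,T_M,E)\}. \tag{2}$$

Below, a *factor* of a word is a run of consecutive letters, $\mathbb N$ includes $0$, and distances are Euclidean.

## III. Characterization of Solution: General Case

In this section the alphabet, the allowed first letters and pairs, and the real function $G$ are arbitrary, subject to one assumption. Write $\sigma_mw$ for the last $m$ letters of $w$, or all of $w$ if it is shorter.

*Assumption A1 (fading memory).* There are $\Gamma>0$ and $a\in(0,1)$ such that, for all words $w$ and all $m\ge1$,
$$|G(w)-G(\sigma_mw)|\le\epsilon_m:=\Gamma a^m .$$

Model (1) satisfies A1 with $a=\max_ia_i$, because its states are bounded. So does any stable linear model with coupled rooms or wall temperatures, with comfort imposed at slot boundaries.

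We use the mode-sequence abstraction of [7]. The vertices of the graph $\mathcal G_m(\theta)$ are the words $v$ of length at most $m$ with $G(v)\le\theta$. Its root is the empty word. There is an edge $v\to\sigma_m(ve)$ labelled $e$ when both ends are vertices and $e$ is allowed after $v$. The graph has at most $V_m=D^{m+1}$ vertices.

Let $\mathcal L_m(\theta)$ be the set of labels of walks from the root, and $Z_m(\theta)$ the set of their count vectors. By A1,
$$\mathcal L(\theta-\epsilon_m)\subset\mathcal L_m(\theta)\subset\mathcal L(\theta+\epsilon_m). \tag{3}$$
The count vector $z$ of a legal word first becomes achievable at the level $\vartheta(z)=\min\{\theta:z\in Z(\theta)\}$. Let $\Theta$ be the **closure** of the set of all these levels.

**Theorem 1.** *Assume A1.*

1. *The compact set $\Theta$ has Hausdorff dimension zero. For some $C,\gamma>0$, its $\delta$-neighbourhood has measure at most $C\delta^\gamma$ for all $0<\delta\le1$.*
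2. *The set $Z(\theta)$ is constant on every interval that avoids $\Theta$. If $2\epsilon_m<\operatorname{dist}(\theta,\Theta)$, then*
$$Z_m(\theta-\epsilon_m)=Z(\theta)=Z_m(\theta+\epsilon_m). \tag{4}$$
3. *For $\theta\notin\Theta$, the set $Z(\theta)$ is semilinear, that is, a finite union of sets $b+\mathbb Np_1+\dots+\mathbb Np_k$.*

### A. Proof of the characterization result

The graph $\mathcal G_m(\theta)$ can change at about $D^m$ levels, and these may fill an interval at resolution $\epsilon_m$. We show that subexponentially many levels account for all changes in the counts.

A *template* is an expression $v_0c_1^{n_1}v_1\cdots c_k^{n_k}v_k$ with fixed words $v_i,c_i$. Its *instances* are obtained by choosing $n_1,\dots,n_k\in\mathbb N$. The first lemma is a form of Parikh's theorem [12], with bounds as in [13].

**Lemma 1** (Appendix A). *Let $\Psi$ be an integer linear map such that $\Psi z(w)$ determines the length of $w$. Every rooted graph with labels in $A$ and at most $V$ vertices, $V\ge2$, has a finite list of templates with the following properties.*

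1. *Every instance labels a walk from the root.*
2. *In each template the vectors $\Psi z(c_i)$ are linearly independent, and the fixed words have total length at most $V^{C(\Psi)}$.*
3. *For every walk from the root and every linear cost on count vectors, some instance has the same value of $\Psi z$ and no larger cost.*

Take $\Psi$ to be the identity. Then $Z_m(\theta)$ is a finite union of sets $b+\sum\mathbb Np_i$, with independent $p_i$ and entries of size $2^{O(m)}$. Complete the $p_i$ to a basis with unit vectors and apply Cramer's rule. We obtain an integer $X_m=2^{O(m)}$, independent of $\theta$, with the following property.

> **(M)** Whether $z\in Z_m(\theta)$ depends only on $z \bmod X_m!$ and on the signs at $z$ of the integer affine functions with coefficients bounded by $X_m$.

The next lemma reroutes any word through a small set of short words, without changing its counts. It is related in spirit to the construction of short periodic orbits by Bressaud and Quas [14].

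Fix $\eta\in(0,1)$ and an integer $J>9\eta^{-1}\log_2D$. For an integer $m_0$, put $m_j=3^jm_0$ and $h_j=\lceil2^{\eta m_j}\rceil$. In Lemmas 2 and 3, $m_0$ is sufficiently large in terms of $\eta$, $J$ and $D$.

**Lemma 2** (Appendix B). *For every word $v$ there are sets $\mathcal H_j$, $0\le j<J$, of at most $h_j$ words of length $m_j$, called hubs, with the following property. Each factor of $v$ of length $m_J$ has a level $j<J$ and a replacement word such that:*

1. *the replacement has the same count vector, and the same first and last $m_j$ letters;*
2. *its factors of length $m_j+1$ are factors of $v$;*
3. *it contains a hub from $\mathcal H_j$.*

Let $\mathcal G_m[w]$ be the graph traced by a word $w$. Its vertices are the words $\sigma_mv$, and its edges are $\sigma_mv\to\sigma_m(ve)$ with label $e$, where $v$ and $ve$ run over the prefixes of $w$. A *cycle vector* is the count vector of a closed walk. For $m'\le m$, every cycle vector of $\mathcal G_m[w]$ is one of $\mathcal G_{m'}[w]$.

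**Lemma 3** (Appendix C). *Let $v$ be a word and $W\subset\mathbb R^D$ a subspace, with $R=\operatorname{dist}(z(v),W)\ge2^{m_J}$. For some $j<J$ there are cycle vectors $p_1,\dots,p_t$ of $\mathcal G_{m_j}[v]$, not necessarily distinct, such that*
$$t\ge R\,2^{-2\eta m_j},\qquad 0<\operatorname{dist}(p_i,W)\le2^{2\eta m_j},$$
*and $z(v)-\sum_ip_i$ is the count vector of a walk in that graph.*

A *sector* $S$ consists of a vector $b_0\in\mathbb Z^D$, an integer $D\times k$ matrix $B$ with $k\le D$, and a box
$$Q=\prod_{j=1}^k\big[(d_j-1)2^{g_j},(d_j+1)2^{g_j}\big],\qquad d_j,g_j\in\mathbb Z .$$
Its *height* is the largest absolute value among the entries of $b_0$ and $B$ and the numbers $d_j,g_j$. There are $O(H^{4D^2})$ sectors of height at most $H\ge1$.

A set *absorbs* $S$ if it contains $b_0+B(\mathbb Z^k\cap sQ)$ for all sufficiently large real $s$. For $k=0$ this means that it contains $b_0$.

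**Proposition 1** (Appendix D). *For every $\eta>0$ there is an integer $\Lambda$ with the following property. For every integer $\mu\ge\Lambda$ and every word $w$, there are $m\in[\mu,\Lambda\mu]$ and a sector $S$ of height at most $2^{\eta m}$ such that:*

(i) *the count vectors of the walks from the root of $\mathcal G_m[w]$ absorb $S$;*

(ii) *for every $\theta$, if $Z_m(\theta)$ absorbs $S$, then $z(w)\in Z_m(\theta)$.*

*Proof of Theorem 1.* For a sector $S$, put $\theta_S=\inf\{\theta:Z(\theta)\text{ absorbs }S\}$. Let $w\in\mathcal L(\vartheta(z))$ have count vector $z$, and take $m$ and $S$ from Proposition 1.

By (3), $\mathcal G_m[w]$ is a subgraph of $\mathcal G_m(\vartheta(z)+\epsilon_m)$. So (i) and (3) give $\theta_S\le\vartheta(z)+2\epsilon_m$. Conversely, if $Z(\theta)$ absorbs $S$, so does $Z_m(\theta+\epsilon_m)$. Then (ii) and (3) give $\vartheta(z)\le\theta+2\epsilon_m$. Hence
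$$|\vartheta(z)-\theta_S|\le2\epsilon_m .$$
Therefore, for each $\mu\ge\Lambda$,
$$\Theta\subset\bigcup_{m=\mu}^{\Lambda\mu}\ \bigcup_{S}\ [\theta_S-2\epsilon_m,\ \theta_S+2\epsilon_m],$$
where $S$ runs over the sectors of height at most $2^{\eta m}$ with $\theta_S$ finite. This is a finite union of closed intervals, so it does cover the closure.

Given $s>0$, choose $\eta$ with $2^{4D^2\eta}a^{s/2}\le1$. The $s$-th powers of the interval lengths then sum to $O(a^{s\mu/2})$, which tends to $0$ as $\mu\to\infty$. So $\Theta$ has dimension zero. With $s=1$, the same cover shows that the $\epsilon_{\Lambda\mu}$-neighbourhood of $\Theta$ has measure $O(a^{\mu/2})$. This proves part 1 with $\gamma=1/(2\Lambda)$.

The constancy in part 2 follows from the definition of $\Theta$. By (3), the three sets in (4) lie between $Z(\theta-2\epsilon_m)$ and $Z(\theta+2\epsilon_m)$, and these two sets are equal. Part 3 follows from (4) and Lemma 1. ∎

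## IV. The Segmented Price Case: An Explicit Strategy

**Theorem 2.** *Fix the population (1), its initial state and switching rules, the periodic ambient temperature, and $M$. For every $\theta\notin\Theta$ there is a finite list of templates*
$$v_0c_1^{n_1}v_1\cdots c_k^{n_k}v_k,\qquad k\le M+1,$$
*with all instances in $\mathcal L(\theta)$, such that the following holds. For every horizon, every $M$-segmented price and every budget for which **(P)** is feasible, some instance is optimal. Given the list, its template and exponents are found in a number of arithmetic operations independent of the horizon, the price and the budget.*

*Proof.* Choose $m$ so that (4) holds, and apply Lemma 1 to $\mathcal G_m(\theta-\epsilon_m)$ with the map $\Psi$ of (2). By (3), all instances lie in $\mathcal L(\theta)$. By (4), some walk has an optimal count vector, so some instance is optimal.

The vectors $\Psi z(c_i)\in\mathbb Z^{M+1}$ are independent. Hence $k\le M+1$, and the system
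$$\sum_in_i\,\Psi z(c_i)=(T_1,\dots,T_M,E)-\Psi z(v_0\cdots v_k) \tag{5}$$
has at most one solution. Solve it for each template, keep the solutions in $\mathbb N^k$, and take the cheapest. ∎

Each repeated pattern $c_i$ stays within one price segment. By independence, each segment has at most one such pattern, except for one segment that may have two. The change between those two patterns is the discrete counterpart of the switching time $t^*$ in [1].

The conclusion tolerates small aperiodic changes in the weather. Suppose that $[\theta-\delta,\theta+\delta]$ avoids $\Theta$, and change each $\hat x_t$ and each initial temperature by at most $\delta$. By (1), all temperatures change by at most $\delta$. The new feasible set therefore lies between $\mathcal L(\theta-\delta)$ and $\mathcal L(\theta+\delta)$, which have the same counts. So the list built for $\theta-\delta$ is exactly optimal for the perturbed problem.

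### A. Algorithm

For rational data the list can be computed and certified without knowing $\Theta$.

1. For $m=1,2,\dots$, compute $Z_m(\theta-\epsilon_m)$ and $Z_m(\theta+\epsilon_m)$ by Lemma 1.
2. Stop when they are equal. Equality of semilinear sets is decidable [15].
3. Output the templates of $\mathcal G_m(\theta-\epsilon_m)$, and answer each planning query by (5).

By (3), stopping certifies (4). By Theorem 1, the algorithm stops for every $\theta\notin\Theta$, and the levels at which the test fails at step $m$ have measure $O(a^{\gamma m})$. We claim no practical bound on the size of the list.

## V. The Monotone Price Case

Consider one load with constant ambient temperature and no lockout. In the variable $y=\alpha(\hat x-x)/\beta$, the constraints read
$$y_{t+1}=ay_t+(1-a)u_t,\qquad \ell\le y_t\le h,\qquad u_t\in\{0,1\}. \tag{6}$$

**Theorem 3** (Appendix E). *The following problem is NP-complete. The input consists of rationals $a\in(0,1)$, $0<\ell\le y_0\le h$ and $0<\pi_0<\dots<\pi_{T-1}$, a budget $E$ and a rational cost bound. The question is whether some schedule satisfies (6), the budget and the cost bound. The problem remains NP-complete without the budget.*

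The relaxation is a linear program. So, unless P = NP, its solution cannot in general be converted into an ON–OFF optimum in polynomial time. The reduction uses numbers with many digits and does not rule out efficient approximation.

### A. Example

We now fix the load, and show that Theorem 2 needs both its restriction on prices and its exceptional set. Put $d=(1-a)/a$ and suppose that
$$0<\ell_0\le y_0-d,\qquad y_0+d\le h_0,\qquad y_0\le1 .$$
Take $\ell=\ell_0-\theta$ and $h=h_0+\theta$, with $0\le\theta<\ell_0$. Either load in the example of [1] qualifies. With one-minute slots it has $\ell_0=0.4$, $h_0=0.6$, $y_0\in\{0.45,0.55\}$ and $d<0.002$.

Call a finite list of templates *exact* if all its instances satisfy (6) and it contains an optimal schedule for every feasible pair $(T,E)$.

**Proposition 2** (Appendix F). *For this load:*

1. *with the increasing price $\pi_t=a^{-t}$, an exact list exists for at most countably many $\theta$;*
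2. *with a constant price, there are uncountably many $\theta$ for which no exact list exists. In particular, $\Theta$ is uncountable.*

The price in part 1 is the sampled form of the exponential price excluded by Assumption A2 of [1].

## VI. Conclusions

For clocked loads in periodic weather, and at all comfort levels outside a closed set of dimension zero, the achievable consumption totals are those of a finite automaton. One finite list of strategies then solves every planning problem with an $M$-segmented price exactly. For general monotone prices such a list can fail to exist, and the problem is NP-complete for a single load whose parameters are part of the input. Useful bounds on the size of the list, and switching at arbitrary real times, remain open.

## Appendix: Proof of Intermediate Results

### A. Proof of Lemma 1

Take all templates with properties 1 and 2, for a sufficiently large $C(\Psi)$. We verify property 3.

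Cut the given walk at its first visit to each vertex, and erase simple cycles within each piece. This leaves a base walk of length at most $V^2$ that visits the same vertices. Let $p_1,\dots,p_s$ be the distinct count vectors of the erased cycles, so $s\le(V+1)^D$. These cycles can be reinserted with any multiplicities $n\in\mathbb N^s$.

Finitely many $n$ reproduce the original value of $\Psi z$. Among those of least cost, take the lexicographically largest.

By Cramer's rule, any dependent subfamily of the $\Psi p_i$ satisfies a nonzero integer relation with coefficients bounded by some $\Delta=V^{O(1)}$. Suppose the $\Psi p_i$ with $n_i\ge\Delta$ were dependent. The relation could then be added to $n$ or subtracted from it. Both results would have least cost, and one would be lexicographically larger. So these vectors are independent. Absorb the cycles with $n_i<\Delta$ into the base walk. ∎

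### B. Proof of Lemma 2

Let $\mathcal B_0$ be the set of factors of $v$ of length $m_0$. Given $\mathcal B_j$, define for $v_1,v_3\in\mathcal B_j$ and a count vector $p$
$$Y(v_1,v_3,p)=\{v_2\in\mathcal B_j:\ z(v_2)=p,\ v_1v_2v_3\text{ is a factor of }v\}.$$
At most $D^{3m_j}$ of these sets are nonempty. Call one *large* if it has more than $2^{-\eta m_j/2}|\mathcal B_j|$ elements. A random sample of $h_j$ elements of $\mathcal B_j$ misses a given large set with probability at most $\exp(-2^{\eta m_j/2})$. So some $\mathcal H_j\subset\mathcal B_j$ of size at most $h_j$ meets all large sets.

Let $\mathcal B_{j+1}$ consist of the factors $v_1v_2v_3$ of $v$ such that all three parts lie in $\mathcal B_j$ and $Y(v_1,v_3,z(v_2))$ misses $\mathcal H_j$. Then
$$|\mathcal B_{j+1}|\le|\mathcal B_j|^3(m_j+1)^D2^{-\eta m_j/2}\le|\mathcal B_j|^3\,2^{-\eta m_j/3}.$$
By induction, $|\mathcal B_j|\le(D\,2^{-j\eta/9})^{m_j}$. Hence $\mathcal B_J$ is empty.

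Trisect a factor of length $m_J$ repeatedly. Among the pieces, including the factor itself, take a shortest one that does not belong to the set $\mathcal B$ of its length. It has the form $v_1v_2v_3$ with all three parts in some $\mathcal B_j$, and $Y(v_1,v_3,z(v_2))$ contains a hub $v_2'$.

Replace $v_2$ by $v_2'$. Properties 1 and 3 are immediate. Every factor of length $m_j+1$ that meets $v_2'$ lies within $v_1v_2'v_3$, which is a factor of $v$. This gives property 2. ∎

### C. Proof of Lemma 3

Cut $v$ into blocks of length $n=m_J$, leaving a shorter remainder. Lemma 2 gives each block a level, a replacement and a hub.

The *position* of a block boundary is the projection onto $W^\perp$ of the count vector of the preceding prefix. Consecutive positions are within $n$ of each other. The *displacement* of a run of blocks is the distance between its end positions.

Put $r_0=n$ and $r_{j+1}=8h_jr_j$, so that
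$$r_{j+1}\le n\,16^J\,2^{3\eta m_j/2}. \tag{7}$$
We count two kinds of runs.

- A *$j$-stretch* has displacement at least $r_j$, and all its blocks have level less than $j$.
- A *$j$-loop* begins and ends with blocks of level $j$ that have the same hub, and whose starting positions are at a distance in $(2n,2r_{j+1}]$.

Let $s_j$ and $t_j$ be the largest numbers of disjoint $j$-stretches and of disjoint $j$-loops. Then $s_0=0$. Greedy cutting gives $R\le2r_J(s_J+1)$. Since $R\ge4r_J$ by (7), we have $s_Jr_J\ge R/4$.

Consider a $(j+1)$-stretch that contains no $j$-loop. Let $\rho$ denote the distance from its starting position, and stop the stretch when $\rho$ first reaches $r_{j+1}$. Level-$j$ blocks with the same hub start within $2n$ of each other. So the values of $\rho$ at the starts of level-$j$ blocks lie in $h_j$ intervals of length $2n$.

Divide $[0,r_{j+1})$ into $4h_j$ half-open windows of length $2r_j$. At least $2h_j$ windows miss those intervals. For each such window, take the first boundary at which $\rho$ has passed it, and the maximal run of blocks just before that boundary that start in the window. This run has displacement at least $2r_j-n\ge r_j$, so it is a $j$-stretch. Different windows give disjoint runs.

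It follows that $s_{j+1}\le t_j+s_j/(2h_j)$, that is,
$$s_{j+1}r_{j+1}\le t_jr_{j+1}+4s_jr_j .$$
Hence some $j$ satisfies $t_j\ge R/(J4^{J+1}r_{j+1})\ge R\,2^{-2\eta m_j}$.

Take $t_j$ disjoint $j$-loops and replace the first and last block of each. By Lemma 2, the new word has count vector $z(v)$ and labels a walk in $\mathcal G_{m_j}[v]$. Within each loop this walk visits the hub twice. The closed walk between the two visits has a count vector whose distance from $W$ lies in $(0,2r_{j+1}+2n]$. By (7), this distance is at most $2^{2\eta m_j}$. Deleting these closed walks leaves a walk. ∎

### D. Proof of Proposition 1

Suppose the statement fails for some $\eta$. Then for each $\nu\ge1$ there are $\mu\ge\nu$ and a word $w$ for which no $m\in[\mu,\nu\mu]$ works. From now on all objects depend on $\nu$. Assertions hold for large $\nu$, and we pass to subsequences freely. Write $z=z(w)$.

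**Scales.** A *scale* is an integer sequence $m\le\nu\mu$ with $m/\mu\to\infty$. At scale $m$, a number or vector is *light* if its size is at most $2^{o(m)}$. A positive number is *heavy* if it eventually exceeds $2^{Cm}$ for every constant $C$. The letter $H\ge1$ denotes a light bound that may grow from line to line. It suffices to find a scale and a sector of light height satisfying (i) and (ii).

Let $H$ bound the finitely many light quantities in use. The *lowered scale*
$$m^-=\big\lceil\sqrt{m(\mu+\log H)}\,\big\rceil$$
is a scale, and $m^-=o(m)$. At every scale between $m^-$ and $m$, these quantities stay light and heavy numbers stay heavy. A positive number that is not light at $m$ is heavy at $m^-$ along a subsequence.

We apply Lemma 3 with $m_0=m^-$, letting its parameter $\eta$ tend to $0$ so slowly that $m_0$ is large enough and $3^Jm^-\le m$. Thus, whenever $R\ge2^m$, its conclusion holds at a scale between $m^-$ and $m$, with a light number in place of $2^{2\eta m_j}$.

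**Frames.** Let $\mathcal F_m$ be the set of integer linear forms that are nonnegative on all cycle vectors of $\mathcal G_m[w]$ and have coefficients bounded by $D!\,V_m^D$. Simple cycles have length at most $V_m$. So, by Cramer's rule, these forms define the cone generated by the cycle vectors. Note that $\mathcal F_{m'}\subset\mathcal F_m$ for $m'\le m$.

For independent light vectors $b_1,\dots,b_k\in\mathbb Z^D$, put
$$W_j=\operatorname{span}(b_1,\dots,b_j),\qquad R_j=1+\operatorname{dist}(z,W_{j-1}).$$
They form a *frame* of rank $k$ at scale $m$ if:

- (a) the lattice $\sum_j\mathbb Zb_j$ is generated by cycle vectors of $\mathcal G_m[w]$;
- (b) $R_1,\dots,R_k$ are heavy;
- (c) $R_j|f(b_j)|\le Hf(z)$ whenever $f\in\mathcal F_m$ and $f(b_j)\ne0$.

Frames persist at all scales between $m^-$ and $m$. A frame is *closed* if $k=0$ or $R_k/R_{k+1}$ is heavy. Take a closed frame of maximal rank $k_0$, over all subsequences and scales.

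**Claim: $R:=R_{k_0+1}$ is light.**

Suppose not. Pass to a subsequence and lower the scale so that $R$ is heavy. Call $f\in\mathcal F_m$ *active* if it vanishes on $W_{k_0}$. Call a frame of rank $k$ that begins with $b_1,\dots,b_{k_0}$ *tame* if $R/R_{k+1}$ is light. The frame of rank $k_0$ is tame. We construct tame frames of unbounded rank, which is absurd.

*Extension rule.* Consider a tame frame of rank $k$. Suppose that $p\notin W_k$ is a cycle vector and that $b\in p+\sum_j\mathbb Zb_j$ is light. Suppose also that $R|f(b)|\le Hf(z)$ for every active $f$ with $f(b)\ne0$. Then appending $b$ gives a tame frame.

Indeed, (a) is clear, and (b) follows from tameness. Condition (c) holds for active forms because $R_{k+1}\le R$. Any other form has $f(z)\ge R_{k_0}/H$ by (c). This exceeds $R|f(b)|$, since $|f(b)|\le2^{O(m)}$ and $R_{k_0}/R$ is heavy. Finally, $R_{k+1}/R_{k+2}$ is light, for otherwise lowering would give a closed frame of rank above $k_0$.

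*First phase.* We maintain the property that every active form vanishes on $W_k$. Suppose that, for infinitely many $\nu$, the graph $\mathcal G_{m^-}[w]$ has a closed walk $c$ such that $z(c)\notin W_k$ and all active forms in $\mathcal F_{m^-}$ vanish on $z(c)$.

Apply Lemma 3 at scale $m^-$ to a high power of $c$, with $W=W_k$. At some scale $m'\le m^-$ it gives a cycle vector $p\notin W_k$ at light distance from $W_k$. The corresponding closed walk uses only edges traversed by $c$ in $\mathcal G_{m'}[w]$. Hence $s\,z(c)-p$ is a sum of cycle vectors for some integer $s>0$.

So $0\le f(p)\le sf(z(c))=0$ for every active $f\in\mathcal F_{m'}$. Reduce $p$ modulo $\sum_j\mathbb Zb_j$ to a light vector, and append it by the extension rule.

The rank is at most $D$, so this phase ends, at some rank $k_1$ and scale $m$. Let $f^*$ be $V_{m^-}$ times the sum of all active forms in $\mathcal F_{m^-}$. It vanishes on $W_{k_1}$. Its coefficients are of size $2^{O(m^-)}$, so it is light at $m$. It is at least $V_{m^-}$ on every simple cycle of $\mathcal G_{m^-}[w]$ whose count vector lies outside $W_{k_1}$. Decomposing closed walks into simple cycles gives
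$$f^*(p)\ge\operatorname{dist}(p,W_{k_1}) \tag{8}$$
for every cycle vector at every scale at least $m^-$. We add $2^{m^-}$ to the light quantities in use, so (8) holds at all later scales.

*Second phase.* Given a tame frame of rank $k\ge k_1$ extending this one, apply Lemma 3 to $w$ and $W_k$. Call the new scale $m$ again. We obtain cycle vectors $p_1,\dots,p_t\notin W_k$ with $t\ge R/H$, such that $z-\sum p_i$ is the count vector of a walk.

A walk decomposes into cycles and a simple path. So every form $f$ that is nonnegative on cycle vectors satisfies
$$\sum_if(p_i)\le f(z)+V_m\|f\|_\infty . \tag{9}$$
For $f=f^*$ the right side is at most $HR$. By (8), at least half of the $p_i$ are at light distance from $W_{k_1}$. Reduce these modulo $\sum_{j\le k_1}\mathbb Zb_j$ to light integer vectors. The number of possible results is light, so at least $R/H$ of them reduce to the same vector $b$.

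An active $f\in\mathcal F_m$ vanishes on $W_{k_1}$. Hence $f(b)\ge0$, and (9) gives
$$(R/H)f(b)\le f(z)+2^{O(m)}.$$
If $f(b)\ne0$, then $f(b)\ge1$ and the left side is heavy. Thus $Rf(b)\le2Hf(z)$, and the extension rule applies. This step can be repeated indefinitely, which proves the claim.

**The sector.** We now have a frame of rank $k=k_0$ with $R_{k+1}$ light. Let $B$ have columns $b_1,\dots,b_k$, and write $z=b_0+B\zeta$ with $\zeta\in\mathbb Z^k$ and $b_0$ light. If $k=0$, the sector consisting of $b_0=z$ works. Assume $k\ge1$.

The $j$-th row of $(B^\top B)^{-1}B^\top$ is light and vanishes on $W_{j-1}$. So $|\zeta_j|\le HR_j$. Let $\Phi$ be the set of nonzero forms $\phi=f\circ B$ with $f\in\mathcal F_m$, and write $\phi_j=f(b_j)$. For these $f$, conditions (b) and (c) show that $f(z)$ is heavy, whereas $|f(b_0)|\le2^{O(m)}$. Hence, uniformly in $\phi\in\Phi$ and with an integer $H$,
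$$\phi(\zeta)\text{ is heavy},\qquad\sum_j|\phi_j\zeta_j|\le H\phi(\zeta). \tag{10}$$

Choose $X=2^{O(m)}$ to bound the coefficients of the following functions of $\xi\in\mathbb R^k$:

- the forms $\phi$ and $H\phi(\xi)-\sum_j\pm\phi_j\xi_j$, for $\phi\in\Phi$;
- the affine functions in (M), evaluated at $b_0+B\xi$.

Consider the cone in $\mathbb R^{k+1}$ defined by all integer forms with coefficients bounded by $X$ that are nonnegative at $(\zeta,1)$. It lies in an orthant, and its extreme rays are spanned by integer vectors of size $2^{O(m)}$. By Carathéodory's theorem,
$$(\zeta,1)=\sum_i\lambda_i\,(y^{(i)},n_i),\qquad\lambda_i>0,\quad n_i\in\mathbb N,$$
with at most $k+1$ such vectors. Let $y$ be the sum of the $y^{(i)}$ with $n_i=0$.

Every integer affine function with coefficients bounded by $X$ has constant sign on the ray $\zeta+sy$, $s\ge0$. The terms with $n_i\ge1$ have $\lambda_i\le1$, so they contribute only $2^{O(m)}$ to $\phi(\zeta)$. Therefore (10) yields
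$$\phi(y)\ge1,\qquad\sum_j|\phi_jy_j|\le H\phi(y)\qquad(\phi\in\Phi).$$

Put $\rho_j=|y_j|/(4H)+1/(4DX)$. Choose $2^{g_j}\in(\rho_j/4,\rho_j/2]$, and let $d_j$ be an integer nearest to $y_j2^{-g_j}$. Then $|d_j|\le16H+1$ and $|g_j|=O(m)$, so the resulting sector $S$ has light height.

Its box $Q$ contains $y$ in its interior. Every $\xi\in Q$ satisfies $|\xi_j-y_j|\le\rho_j$, and therefore
$$\phi(\xi)\ge\tfrac34\phi(y)-\tfrac14\ge\tfrac12\qquad(\phi\in\Phi). \tag{11}$$

*Proof of (i).* Let $K=\{\xi:\phi(\xi)\ge0\text{ for all }\phi\in\Phi\}$. Let $\Sigma$ be the semigroup of those $\xi\in\mathbb Z^k$ for which $B\xi$ is a sum of cycle vectors. By (a), $\Sigma$ generates the group $\mathbb Z^k$. Every integer point of $K$ has a positive multiple in $\Sigma$, so finitely many elements of $\Sigma$ generate the cone $K$.

Each integer point of $K$ is therefore an element of $\Sigma$ plus one of finitely many integer remainders. Write each remainder as a difference of elements of $\Sigma$, and let $\xi^0$ be the sum of the subtracted elements. Then $\xi^0+(K\cap\mathbb Z^k)\subset\Sigma$.

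By (11), $sQ-\zeta-\xi^0\subset K$ for large $s$. So for $\xi\in\mathbb Z^k\cap sQ$, the vector $b_0+B\xi=z+B(\xi-\zeta)$ is $z$ plus a sum of cycle vectors. Since $w$ visits every vertex of $\mathcal G_m[w]$, these cycles can be inserted into it.

*Proof of (ii).* Suppose that $Z_m(\theta)$ absorbs $S$, and let $s$ be a large multiple of $X_m!$. Then $\zeta+sy\in sQ$, so $z+sBy\in Z_m(\theta)$. This vector has the same residues and signs as $z$. By (M), $z\in Z_m(\theta)$. ∎

### E. Proof of Theorem 3

Membership in NP is clear. We use the following theorem of Blanksby and Montgomery [16]. If an algebraic integer of degree $d>1$ is not a root of unity, then the product of $\max(1,|\lambda|)$ over its conjugates $\lambda$ exceeds $1+1/(52d\ln6d)$.

We reduce from Exact Cover by 3-Sets [17]. The input consists of triples $S_1,\dots,S_q\subset\{1,\dots,3k\}$ with $q\ge k\ge1$. The question is whether some of them partition the ground set.

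*Encoding by polynomials.* Put $s_j=2q^2j+j^2$, $K=7q^3$ and $d=K(3k+1)$. For $j\ne j'$, the difference $s_j-s_{j'}$ determines $j-j'$ and $j^2-j'^2$. So these differences are distinct. They are also nonzero and smaller than $K/2$ in absolute value. Define
$$g(x)=\sum_{j=1}^q\sum_{i\in S_j}x^{Ki-s_j}.$$
Then
$$x^{s_j}g(x)=\sum_{i\in S_j}x^{Ki}+\sum_{t\in I_j}x^t,$$
where the sets $I_j\subset[1,d]$ are disjoint, have $3q-3$ elements each, and contain no multiple of $K$. Put
$$I=\bigcup_jI_j,\qquad p(x)=\sum_{i=1}^{3k}x^{Ki}+\sum_{t\in I}x^t .$$

Let $n=d+d^6$. The polynomial $x^n-g(x)$ has a unique positive root $\lambda_0$. This root exceeds $1$, so $\lambda_0^n\ge3$ and $\lambda_0>1+1/n$. All roots have modulus at most $(3q)^{1/d^6}<2$.

If $\lambda_0$ had degree at most $d$, the product in [16] would be at most $(3q)^{1/d^5}\le1+2d^{-4}$. This contradicts that theorem, since $d\ge28$. So $\lambda_0$ has degree greater than $d$.

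Let $\mathcal A=I\cup\{n+s_1,\dots,n+s_q\}$. Consider $u(x)=\sum u_tx^t$ with $u_t\in\{0,1\}$, supported on $\mathcal A$, and put $\mathcal J=\{j:u_{n+s_j}=1\}$. Substituting $\lambda_0^n=g(\lambda_0)$ and using the degree bound, we see that $u(\lambda_0)=p(\lambda_0)$ is equivalent to the polynomial identity
$$\sum_{j\in\mathcal J}x^{s_j}g(x)+\sum_{t\in I}u_tx^t=p(x).$$
This says that $\mathcal J$ is an exact cover and that, within $I$, $u_t=1$ precisely on the sets $I_j$ with $j\notin\mathcal J$. In that case $u$ has $E:=k+(q-k)(3q-3)$ nonzero terms.

*Rational data.* Put $T=2(n+d)$ and $\varepsilon=2^{-nT-2}$. Let $r$ be any polynomial of degree less than $T$ with coefficients in $\{0,\pm1\}$. Then $r(\lambda_0)$ is an algebraic integer with at most $n$ conjugates, each of modulus less than $2^T$. So either $r(\lambda_0)=0$ or $|r(\lambda_0)|\ge4\varepsilon$.

Bisection finds, in polynomial time, a rational $\lambda\in[\lambda_0,2)$ with $|r(\lambda)-r(\lambda_0)|\le\varepsilon$ for all such $r$. Define the instance by
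$$a=1/\lambda,\qquad y_0=h=1,\qquad\ell=\lambda^{-T}\big(1+(\lambda-1)(p(\lambda)-\varepsilon)\big),$$
$$\pi_t=\lambda^t+3\varepsilon\,\mathbf 1[t\notin\mathcal A],$$
with budget $E$ and cost bound $p(\lambda)+\varepsilon$. The price is strictly increasing because $3\varepsilon<\lambda-1$. Also $0<\ell\le\lambda^{-T/2}$, and
$$\lambda^ty_t=1+(\lambda-1)\sum_{s<t}u_s\lambda^s .$$
In particular, $y_T\ge\ell$ is equivalent to $u(\lambda)\ge p(\lambda)-\varepsilon$.

*Correctness.* A schedule that satisfies (6) and the cost bound must therefore be supported on $\mathcal A$, with $|u(\lambda)-p(\lambda)|\le\varepsilon$. Then $|u(\lambda_0)-p(\lambda_0)|\le2\varepsilon$, so this difference is zero and an exact cover exists. The budget was not used.

Conversely, an exact cover gives a schedule with $E$ ON slots, cost within the bound, and $y_T\ge\ell$. Always $y_t\le1$. For $t\le T/2$ we have $y_t\ge\lambda^{-T/2}\ge\ell$. Afterwards the load is OFF, so $y_t\ge y_T\ge\ell$. ∎

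### F. Proof of Proposition 2

*Part 1.* For this price, $y_T=a^T(y_0+d\cdot\text{cost})$. We claim that the infimum of $y_T$ over feasible schedules of all lengths is $\ell$. The infimum over the instances of an exact list is then also $\ell$. So each list is exact for at most one $\theta$, and there are countably many lists.

To prove the claim, run (6) backwards from $\ell$. Backward OFF steps $y\mapsto y+dy$ eventually enter $[y_0-d,y_0]$. From then on, take a backward OFF step if $y/a\le y_0$, and otherwise the backward ON step $y\mapsto y/a-d$. The orbit stays in that interval.

After a large number $T$ of steps, apply the resulting controls forwards from $y_0$. At time $t$ the true state exceeds the constructed one by between $0$ and $da^t$. So the schedule is feasible, and it ends within $da^T$ of $\ell$.

*Part 2.* Consider the thermostat that is ON exactly when $ay_t<\ell$. It is feasible, since an ON slot ends in $[\ell,\ell+1-a)$.

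It also minimizes the number of ON slots on every horizon. Let $t_k$ be its $k$-th ON slot. By induction, any feasible schedule that includes slot $t_k$ has its $k$-th ON slot no later than $t_k$. Otherwise its earlier ON slots would have decayed at least as much as the thermostat's, and its state at time $t_k+1$ would be at most $ay_{t_k}<\ell$.

After the first ON slot, $\varphi=(y-\ell)/(1-a)$ evolves by
$$\varphi\mapsto a\varphi+1-\ell \pmod 1 .$$
The frequency of OFF slots is the rotation number of this contracted rotation. As a function of $1-\ell\in[0,1)$, the rotation number is continuous, nondecreasing and onto $[0,1)$. This is due to Ding and Hemmer and to Bugeaud; see [8, Theorem 3].

So for uncountably many $\ell\in(0,\ell_0]$, the least feasible value of $E/T$ has an irrational limit. If an exact list existed, this limit would be the least ON fraction among its repeated patterns, which is rational. By Theorem 2, these comfort levels lie in $\Theta$. ∎
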